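# Sharp Dimension-Free Error Bounds for Parzen Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Parzen Windows classifies a point from its distances to the training points, and has been analyzed as an approximation to regularized least squares (RLS). That analysis leaves open how accurate the method can be when there are many irrelevant dimensions. In this paper we determine the order of its worst-case expected classification error on bounded, noise-free data. The data have margin $\gamma\le1$ in one direction and norm at most one in the remaining directions, whose number is unrestricted. For $\gamma>1/2$, the best error from $m$ samples has order $m^{-1/q}$, where $q$ is the least positive integer with $4\gamma^2(1-2^{-q})>1$. The exponent therefore jumps infinitely many times. A window with $q$ steps attains this rate, and no rule that sees only the labeled distances to the test point does better. For $\gamma\le1/2$, every such rule has worst-case error at least $1/4$. For $1/2<\gamma\le1/\sqrt2$, the best Gaussian window has rate $m^{-(1-1/(4\gamma^2))}$, which is suboptimal except at the right endpoint. RLS with a quadratic kernel has error $O(1/m)$ on all of our examples.

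## Introduction

Parzen Windows and nearest neighbors are among the simplest classifiers. They let the training points vote according to their distances from the test point. RLS and support vector machines (SVMs) also use the distances between training points, at the cost of solving an optimization problem. It is natural to ask how much is lost by omitting this step.

Zhang, Peng, and Riedel (2005) identified Parzen Windows with the first term of a Neumann series for RLS. They bounded its squared error by twice the RLS bound plus a correction, provided that the regularization parameter exceeds a barrier set by the kernel matrix. They left the tightness of the bound open. In their experiments Parzen Windows and nearest neighbors behaved alike, and both fell far behind RLS on data with many irrelevant dimensions.

Finite sample bounds for nearest neighbors are known in terms of the doubling dimension (Gottlieb, Kontorovich, & Krauthgamer 2014) or the masses of balls (Chaudhuri & Dasgupta 2014). A margin controls neither quantity. Zavatone-Veth and Pehlevan (2024) study kernel smoothing on the sphere with exponentially many samples. On the negative side, Long and Servedio (2021) show that voting with the linear kernel can fail on separable data. Closest to our work, Hall, Marron, and Neeman (2005) let the dimension grow with the sample size fixed. In their model the nearest neighbor rule fails when the difference of the class variances exceeds the squared distance between the means; see also Chan and Hall (2009). Our example at $\gamma=1/2$ is the boundary case of their phenomenon. A margin threshold also occurs in general metric spaces (Ashlagi et al. 2026), but it limits all learners, whereas our problems are easy for SVMs. To our knowledge, the rates below are new.

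In this paper we study separable data with arbitrarily many irrelevant dimensions of bounded total norm. Our contributions are: (1) a lower bound for every rule based on labeled distances to the test point, and for nonnegative windows tuned in any way; (2) a window that matches this bound up to a constant for each $1/2<\gamma\le1$; (3) the exact rate of the Gaussian window for $1/2<\gamma\le1/\sqrt2$. We also exhibit margins at which Parzen Windows learns uniformly over dimensions while the $k$-nearest neighbor rule, with $k$ chosen in advance, does not.

## Parzen Windows

Let $(x_1,y_1),\dots,(x_m,y_m)$ and a test pair $(x,y)$ be drawn independently from a distribution $\rho$ on $\mathbb R^n\times\{-1,+1\}$. Given a window $\phi$, the Parzen Windows classifier is the sign of

$$f_\phi(x)=\sum_{i=1}^m y_i\,\phi(\|x-x_i\|^2).\tag{1}$$

The Gaussian window is $\phi(D)=e^{-D/\sigma^2}$. The *error* is the probability, over the sample and the test pair, that $yf_\phi(x)\le0$. Breaking ties by a fair coin would at most halve our lower bounds.

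A *distance rule* is any rule, possibly randomized, that predicts $y$ from the list $(\|x-x_i\|^2,y_i)_{i\le m}$. Distance rules include windows with negative values, widths chosen from the list, and weighted nearest neighbors. Cross-validation uses more than the list. To cover it, we say that a sample and test pair *defeat* a family of windows if $yf_\phi(x)\le0$ for every $\phi$ in the family. The probability of defeat bounds from below the error of any method of choosing from the family.

For $0<\gamma\le1$, let $\mathcal P(\gamma)$ be the class of distributions, in all dimensions $n$, with the following property. There is a unit vector $w$ such that $t=\langle w,x\rangle$ and $z=x-tw$ satisfy

$$\gamma\le yt\le3,\qquad\|z\|\le1\tag{2}$$

almost surely. We write $x=(t,z)$. The learner may know $\gamma$, but does not know $w$. The class grows as $\gamma$ decreases, and it is closed under flipping all labels. Throughout, we put

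$$g=4\gamma^2,\qquad M=m+1.$$

Points with opposite labels satisfy $\|x-x'\|^2\ge g+\|z-z'\|^2$. For $\gamma>1/2$ we define

$$q=\min\{j\ge1:\ g(1-2^{-j})>1\}.\tag{3}$$

Our upper bounds use the leave-one-out principle (Vapnik 1998). Draw $M$ independent points and predict each from the other $m$. By symmetry, the expected average loss equals the expected loss on a test point.

## Regularized Least Squares Method

The class $\mathcal P(\gamma)$ is easy to learn. For data of norm at most $R$ and margin $\gamma$, the maximal margin hyperplane through the origin has error at most $R^2/(\gamma^2M)$ (Vapnik 1998). Here $R^2\le10$.

RLS with kernel $k$ and kernel matrix $K$ returns $\sum_ic_ik(x_i,\cdot)$, where $(m\lambda I+K)c=y$. We need the following standard kind of estimate (compare Zhang 2003).

**Lemma 1** *Suppose that on the support of $\rho$ we have $k(x,x)\le C_k$ and $y=f(x)$, where $f$ lies in the Hilbert space of $k$. Then RLS with $\lambda=C_k/m$ has expected squared error, and hence classification error, at most $C_k\|f\|_k^2/M$.*

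**Proof** Form $K$ and the label vector $y$ from $M$ points. Let $G=K+C_kI$ and $c=G^{-1}y$. By block inversion, the leave-one-out residual at $x_i$ is $c_i/(G^{-1})_{ii}$, and $1/(G^{-1})_{ii}\le G_{ii}\le2C_k$. Also $y=K^{1/2}u$ for some $u$ with $\|u\|\le\|f\|_k$, so

$$\|c\|^2\le\|f\|_k^2\max_{\tau\ge0}\frac{\tau}{(\tau+C_k)^2}=\frac{\|f\|_k^2}{4C_k}.$$

The squared residuals therefore sum to at most $C_k\|f\|_k^2$. ∎

In each example below, $t$ takes values in $\{-\gamma,\gamma,3\gamma\}$ for some $\gamma\in[1/2,1]$. The label is then a quadratic polynomial in $t$ with bounded coefficients. By Lemma 1, RLS with the kernel $(1+\langle x,x'\rangle)^2$ has error $O(1/m)$ on all of them.

## Parzen Windows as a Distance Rule

In this section we construct distributions on which distances conceal the label. Let $\rho\in\mathcal P(\gamma)$ have finite support. Call a point $x$ *balanced at $D$* if the positive and the negative points at squared distance $D$ from $x$ have equal mass.

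**Lemma 2** *Let $\Lambda$ be a set of positive points of total mass $\eta$, each of mass at most $p$.*

*(a) If every $x\in\Lambda$ is balanced at every $D>0$, then every distance rule has error at least $\eta(1-p)^m/2$ on $\rho$ or on $\rho$ with its labels flipped.*

*(b) Suppose that for every $x\in\Lambda$ the other positive points lie at no more than $L$ distances from $x$, and that $x$ is balanced at these. Then all nonnegative windows are defeated with probability at least $2^{-L}\eta(1-p)^m$.*

**Proof** With probability at least $\eta(1-p)^m$, the test point lies in $\Lambda$ and does not occur in the sample. Condition on this event and on $x$. The training pairs remain independent.

In case (a), the law of the list of labeled distances does not change when the labels are flipped. The correct answer does change, so the two conditional errors sum to at least one.

In case (b), condition also on all the distances to $x$. The labels at the $L$ special distances are independent fair signs. With probability at least $2^{-L}$, the sum of the labels at each of these distances is nonpositive. All other training points are negative, so $f_\phi(x)\le0$ for every $\phi\ge0$. ∎

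We first treat small margins, using the geometry of Hall, Marron, and Neeman (2005).

**Lemma 3** *For every $m$ and $\epsilon>0$ there is $\rho\in\mathcal P(1/2)$ for which both bounds of Lemma 2 apply and exceed $1/4-\epsilon$. On $\rho$ and on its flip, Gaussian RLS with $\sigma=1$ and $\lambda=1/m$ has expected squared error at most $13/M$.*

**Proof** Let $e_1,\dots,e_B$ be orthonormal. Give each positive point $(1/2,e_v)$ mass $1/(2B-1)$, and give the remaining mass $(B-1)/(2B-1)$ to the negative point $h=(-1/2,0)$. Seen from a positive point, every other point is at squared distance $2$, and the masses balance. Apply Lemma 2 with $L=1$ and let $B$ be large.

For RLS, let $h'=(1/2,0)$, $b=2/(1-e^{-2})$ and $a=e(b-1)$. The function $ak(h',\cdot)-bk(h,\cdot)$ equals the label on the support. Its squared norm is $a^2+b^2-2ab/e<13$, so Lemma 1 applies. ∎

The point $h$ is a *hub* (Radovanović, Nanopoulos, & Ivanović 2010): it is as close to the positive points as they are to each other. When $\gamma>1/2$, a single hub is too far away to serve all of them. We therefore use a tree of hubs, and add decoys that cancel the hubs of the other branches.

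**Lemma 4** *Let $1/2<\gamma\le1$ and $m\ge1$.*

*(a) Every distance rule has error at least $M^{-1/q}/(8eq)$ on some member of $\mathcal P(\gamma)$.*

*(b) On some member of $\mathcal P(\gamma)$, all nonnegative windows are defeated with probability at least $M^{-1/q}/(2^qeq)$.*

**Proof** If $q=1$, let $\Lambda$ be the positive point $(\gamma,0)$, with mass $1/M$. For (a), divide the remaining mass equally between the negative point $(-\gamma,0)$ and the positive point $(3\gamma,0)$. For (b), give it all to $(-\gamma,0)$. Both claims follow from Lemma 2, since $(1-1/M)^m\ge1/e$.

Now let $L=q-1\ge1$. By (3), $g\le1/(1-2^{-L})$. Increasing $\gamma$ shrinks the class, so we may assume equality. Then $1<g\le2$. The numbers $b_j=g(1-2^{j-L})$ decrease from $b_0=1$ to $b_L=0$ and satisfy

$$b_j+g=2b_{j-1}.\tag{4}$$

Let $B=\lceil M^{1/q}\rceil$, and take the complete $B$-ary tree of depth $L$. Choose orthonormal vectors $e_*$ and $e_u$, one for each node $u$ other than the root. Put $z_{\rm root}=0$. For a node $u$ of depth $j\ge1$ with parent $u'$, put

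$$z_u=z_{u'}+\sqrt{b_{j-1}-b_j}\;e_u,\qquad z_u^*=z_{u'}+\sqrt{b_{j-1}-b_j}\;e_*.$$

Both vectors have squared norm $1-b_j$. Define $\rho$ as follows, adding the masses of points that coincide.

| Point | Position | Label | Mass |
|---|---|---|---|
| leaf $v$ | $(\gamma,z_v)$ | $+1$ | $\eta B^{-L}$ |
| hub of $u$, depth $1\le j\le L$ | $(-\gamma,z_u)$ | $-1$ | $\eta(B-1)B^{-j}$ |
| decoy of $u$, depth $1\le j\le L$ | $(3\gamma,z_u^*)$ | $+1$ | $\eta(B-1)B^{-j}$ |
| anchor | $(-\gamma,\sqrt{g-1}\,e_*)$ | $-1$ | $\eta(1-B^{-L})$ |

Here $1/\eta=2-B^{-L}+2L(B-1)$, which lies in $[B,2LB]$. Condition (2) holds.

Fix a leaf $v$ and let $x=(\gamma,z_v)$. We divide all the other points into groups, each lying at one distance from $x$ and having equal positive and negative mass.

1. Let $u$ be off the path from the root to $v$. Then $z_v-z_{u'}$ is orthogonal to $e_u$ and $e_*$. So the hub and the decoy of $u$ are equally far from $x$, and they have equal mass.

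2. Let $u$ be the node of depth $j\ge1$ on the path. Its hub is at squared distance $b_j+g=2b_{j-1}$. The $(B-1)B^{L-j}$ leaves whose last common ancestor with $v$ has depth $j-1$ are also at squared distance $2b_{j-1}$. Their total mass equals that of the hub.

3. The decoy of the same node $u$ is at squared distance $b_{j-1}+(b_{j-1}-b_j)+g=2g$, by (4). These $L$ decoys have total mass $\eta(1-B^{-L})$. The anchor has this mass and is at squared distance $1+(g-1)+g=2g$.

Thus every leaf is balanced at every $D>0$. The leaves have total mass $\eta$, and each has mass $\eta B^{-L}\le B^{-q}\le1/M$. Lemma 2(a) gives error at least $1/(4eLB)$. Since $B\le2M^{1/q}$, this proves (a).

For (b), delete the decoys and the anchor and renormalize, so that $1/\eta=1+L(B-1)\in[B,LB]$. Let $u$ be a node of depth $j$ off the path, whose last common ancestor with $v$ has depth $i<j$. Its hub is at squared distance

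$$2b_i-b_j+g\ \ge\ 2b_i-b_{i+1}+g=2g>2$$

from $x$. Hence the groups in item 2 are the only points at the $L$ squared distances $2b_{j-1}\le2$, and they contain all the other positive points. Lemma 2(b) gives probability at least $2^{-L}/(eLB)$, which proves (b). ∎

## Error Bound for Parzen Windows

We now show that the tree is the worst case. The idea is that points close to a common hub must, on average, have many neighbors of their own class. For any $a$ vectors and any center $c$, expanding the squares gives

$$\sum_{i\ne l}\|z_i-z_l\|^2\le2a\sum_i\|z_i-c\|^2.\tag{5}$$

The next lemma combines the packing argument of Rankin (1955) with the Caro–Wei proof of Turán's theorem (Alon & Spencer 2008).

**Lemma 5** *Let $\delta>0$, $0<r\le4$ and $\alpha=\lceil3/\sqrt\delta\,\rceil\cdot8/\delta$. Let $(x_i)_{i\in I}$ be finitely many points with the same label that satisfy (2), and suppose $\|z_i-c\|^2\le r-\delta$ for some $c$ and all $i$. Let $d_i$ count the $l\in I$, including $i$, with $\|x_i-x_l\|^2<2r$. Then $\sum_{i\in I}1/d_i\le\alpha$.*

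**Proof** Order $I$ at random, and keep $i$ if it comes first among the $d_i$ indices counted for it. The expected number kept is $\sum_i1/d_i$. Any two kept points are at squared distance at least $2r$.

Cut the range of $t$ into $\lceil3/\sqrt\delta\,\rceil$ intervals of length at most $\sqrt\delta$. If one interval holds $a\ge1$ kept points, these satisfy $\|z_i-z_l\|^2\ge2r-\delta$. By (5),

$$a(a-1)(2r-\delta)\le2a^2(r-\delta).$$

So $a\delta\le2r-\delta\le8$, and at most $\alpha$ points are kept. ∎

For $\gamma>1/2$, let

$$\delta=\tfrac12\big(g(1-2^{-q})-1\big)>0,\qquad r_j=(g-\delta)(1-2^{-j}).$$

Then

$$2r_1<g,\qquad2r_j-g=r_{j-1}-\delta,\qquad r_q\ge1+\delta.\tag{6}$$

With $T=M^{1/q}$, we define the *step window*

$$\phi(D)=\sum_{j=1}^qT^{-j}\,\mathbf 1\{D<2r_j\}.\tag{7}$$

It is nonnegative and nonincreasing, and it depends only on $\gamma$ and $m$.

**Lemma 6** *For $1/2<\gamma\le1$, the step window has error at most $3q\alpha M^{-1/q}$ on every member of $\mathcal P(\gamma)$.*

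**Proof** Take any $M$ labeled points satisfying (2). Among the points at squared distance less than $2r_j$ from $x_i$, let $a_j(i)$ have the label $y_i$, counting $x_i$ itself, and let $o_j(i)$ have the opposite label. By (6), $o_1(i)=0$.

Applying Lemma 5 to each class, with $c=0$ and $r=r_q$, gives

$$\sum_i\frac1{a_q(i)}\le2\alpha.\tag{8}$$

Next fix $2\le j\le q$ and an index $h$. Let $I$ consist of the $i$ with $y_i\ne y_h$ and $\|x_i-x_h\|^2<2r_j$. These satisfy $\|z_i-z_h\|^2<2r_j-g=r_{j-1}-\delta$. Apply Lemma 5 with $c=z_h$ and $r=r_{j-1}$. Since $d_i\le a_{j-1}(i)$, we get $\sum_{i\in I}1/a_{j-1}(i)\le\alpha$. Summing over $h$,

$$\sum_i\frac{o_j(i)}{a_{j-1}(i)}\le\alpha M.\tag{9}$$

Let $W_i=\sum_jT^{-j}a_j(i)$. If $x_i$ is misclassified when left out, then

$$W_i\le\frac qT+\sum_{j=2}^qT^{-j}o_j(i),$$

where $q/T$ bounds the contribution of $x_i$ itself. Divide by $W_i$, and use $W_i\ge T^{-j}a_j(i)$ for each $j$. This gives

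$$1\le\frac{qT^{q-1}}{a_q(i)}+\frac1T\sum_{j=2}^q\frac{o_j(i)}{a_{j-1}(i)}.$$

By (8) and (9), the number of misclassified points is at most

$$2q\alpha T^{q-1}+(q-1)\alpha M/T\le3q\alpha M/T.$$

The leave-one-out principle completes the proof. ∎

Lemmas 3, 4 and 6 together give our main result.

**Theorem 7** *Let $R_m(\gamma)$ be the infimum, over distance rules, of the worst-case error on $\mathcal P(\gamma)$, and let $m\ge1$. If $0<\gamma\le1/2$, then $R_m(\gamma)\ge1/4$. If $1/2<\gamma\le1$, then*

$$\frac{(m+1)^{-1/q}}{8eq}\ \le\ R_m(\gamma)\ \le\ 3q\alpha\,(m+1)^{-1/q},\tag{10}$$

*where $q$ is given by (3) and $\alpha$ depends only on $\gamma$. Parzen Windows with the window (7) satisfies the upper bound. The lower bounds also hold, with $2^q$ in place of $8$, for nonnegative windows chosen with arbitrary knowledge of the distribution, the sample and the test point.*

## Error Bound for the Gaussian Window

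We turn to the window used by Zhang, Peng, and Riedel. Write $s=1/\sigma^2$ and $\kappa(z,z')=e^{-s\|z-z'\|^2}$. The following lemma plays the part of Lemma 5.

**Lemma 8** *For any vectors $z_1,\dots,z_a$ and $c$, let $S=\sum_{i\ne j}\kappa(z_i,z_j)$ and $H=\sum_i\kappa(z_i,c)$. If $H\ge2$, then $S\ge H^2/5$.*

**Proof** Put $v_i=z_i-c$, $p_i=e^{-s\|v_i\|^2}$ and $Z=\sum_{i\ne j}p_ip_j$. Then $Z\ge H^2-H\ge H^2/2\ge H$. Since $\|\sum_ip_iv_i\|^2\ge0$ and $s\|v_i\|^2p_i\le1/e$,

$$s\sum_{i\ne j}p_ip_j\langle v_i,v_j\rangle\ge-s\sum_ip_i^2\|v_i\|^2\ge-H/e\ge-Z/e.$$

Jensen's inequality now gives

$$S=\sum_{i\ne j}p_ip_je^{2s\langle v_i,v_j\rangle}\ge Ze^{-2/e}\ge H^2/5.\qquad∎$$

**Theorem 9** *Let $1/2<\gamma\le1/\sqrt2$ and $\theta=1-1/g$.*

*(a) The Gaussian window with $\sigma^2=g/\ln M$ has error at most $CM^{-\theta}$ on every member of $\mathcal P(\gamma)$, where $C$ is an absolute constant.*

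*(b) For all $m$ large enough in terms of $\gamma$, there is a member of $\mathcal P(\gamma)$ on which all Gaussian windows are defeated with probability at least $m^{-\theta}/256$.*

**Proof** (a) Here $e^{sg}=M$. Take any $M$ points satisfying (2). Fix a label and an integer $0\le l\le3\sqrt s$. Let $A$ index the points of that label that are misclassified when left out and satisfy

$$l\le\sqrt s\,(y_it_i-\gamma)<l+1.$$

Let $a=|A|$, and define $S$ from these points as in Lemma 8.

A point $i\in A$ receives a vote of at least $\kappa(z_i,z_j)/e$ from each other $j\in A$. It receives a vote of size at most $e^{-sg-l^2}\kappa(z_i,z_h)$ from each point $h$ of the opposite class. Sum the conditions for misclassification over $A$. There are at most $M$ points $h$, so

$$S\le e^{1-l^2}H,\qquad H=\max_h\sum_{i\in A}\kappa(z_i,z_h),$$

where the maximum is over all $M$ points. By Lemma 8, either $H<2$ or $H^2/5\le eH$. In both cases $H\le5e$, and so $S\le5e^{2-l^2}$.

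Suppose $a\ge1+s$. By (5) with $c=0$, the mean of $\|z_i-z_j\|^2$ over distinct pairs in $A$ is at most $2+2/(a-1)$. Jensen's inequality gives $S\ge(a-1)^2e^{-2s-2}$. Hence, in all cases,

$$a\le1+s+17e^{s-l^2/2}.$$

Summing over $l$ and the two labels, the number of misclassified points is at most $Ce^s=CM^{1/g}$. Divide by $M$.

(b) Let $\epsilon=m^{-\theta}/128$ and $B=\lceil m^{1/g}\rceil$, and let $e_1,\dots,e_B$ be orthonormal. Spread mass $\epsilon$ evenly over the positive points $(\gamma,e_v)$. Spread mass $(1-\epsilon)/2$ evenly over their negative twins $(-\gamma,e_v)$, and give mass $(1-\epsilon)/2$ to the negative hub $(-\gamma,0)$.

Fix a positive test point $x$. By Markov's inequality, $x$ occurs in the sample with probability at most $1/128$, and the sample has $m^{1/g}/16$ or more positive points with probability at most $1/8$. The expected numbers of copies of the twin of $x$ and of the hub are at least $m^\theta/8$ and $m/4$. By Chebyshev's inequality, the actual numbers are at least $m^\theta/16$ and $m/16$ with probability tending to one. For large $m$, all four counts are therefore as desired with probability at least $1/2$.

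On this event, for every $s>0$, the positive vote is less than $m^{1/g}e^{-2s}/16$. The negative vote is at least

$$\frac{m^\theta e^{-sg}+me^{-s(1+g)}}{16}\ \ge\ \frac{(m^\theta e^{-sg})^{g-1}(me^{-s(1+g)})^{2-g}}{16}=\frac{m^{1/g}e^{-2s}}{16}.$$

The inequality holds because $g-1$ and $2-g$ are nonnegative and sum to one. So all widths fail together with probability at least $\epsilon/2$. ∎

## Discussion

Table 1 compares the two exponents. By (3), we have $2^{-q}<\theta\le2^{1-q}$. To reach worst-case error $\epsilon$, the step window needs order $\epsilon^{-q}$ samples, while the Gaussian window needs at least order $\epsilon^{-2^{q-1}}$. In the range of Theorem 9, the two rates agree only at $\gamma=1/\sqrt2$. Tuning the width therefore cannot make up for the shape of the window.

| Margin $\gamma$ | Optimal exponent $1/q$ | Gaussian exponent $\theta$ |
|---|---|---|
| $(\sqrt{1/3},\sqrt{1/2}\,]$ | $1/2$ | $(1/4,1/2]$ |
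| $(\sqrt{2/7},\sqrt{1/3}\,]$ | $1/3$ | $(1/8,1/4]$ |
| $(\sqrt{4/15},\sqrt{2/7}\,]$ | $1/4$ | $(1/16,1/8]$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $(0,1/2]$ | $0$ | $0$ |

Table 1: Exponents of the worst-case error on $\mathcal P(\gamma)$.

The bound of Zhang, Peng, and Riedel concerns squared error and requires $\lambda>(\|K-I\|_\infty-1)/m$. One might hope to remove this barrier and compare Parzen Windows with well-tuned RLS. A misclassified point, however, contributes at least one to the squared error of any positive multiple of $f_\phi$. On the example of Lemma 3, that expected squared error is at least $1/4-\epsilon$ however the width is chosen, while that of Gaussian RLS is at most $13/M$. So the Parzen error cannot be bounded, uniformly over dimensions, by a constant times the tuned RLS error plus a term that vanishes with $m$. Our upper bounds concern classification error only.

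Parzen Windows and nearest neighbors also differ in the worst case. Let $1/2<\gamma<1/\sqrt2$, fix $1\le k\le m$ in advance, and put $B=\lfloor m/k\rfloor$. For $v\le B$, give the positive point $(\gamma,e_v)$ mass $1/(16B)$ and its negative twin $(-\gamma,e_v)$ mass $15/(16B)$. Since $g<2$, a positive test point is closer to its twin than to any other pair. The number of samples in its own pair is binomial with mean in $[k,2k)$. A binomial median is at least the integer part of the mean, so this number is at least $k$ with probability at least $1/2$. By Markov's inequality, the pair holds $k/2$ or more positive samples with probability at most $1/4$. The majority vote of the $k$ nearest neighbors thus has error at least $1/64$, at margins where the Parzen error tends to zero uniformly.

Our examples depend on $m$, and the tree has dimension $O(m)$. For nonincreasing nonnegative windows, dimension $O(\log m)$ suffices when $q\ge2$ and $\gamma$ is in the interior of its step. To see this, build the tree of Lemma 4(b) with $g'=1/(1-2^{-L})>4\gamma^2$, but place its points at $t=\pm\gamma$. Put $\epsilon=(g'-4\gamma^2)/2$. The lemma of Johnson and Lindenstrauss (1984) maps the $O(m)$ vectors $z_u$ into dimension $O(\epsilon^{-2}\log m)$, fixing the origin and multiplying each squared distance by a factor in $[1-\epsilon,1]$. Each hub on the path is then at squared distance at most $2b_{j-1}-2\epsilon$, and the leaves it balances are at least that far. The same event therefore defeats all these windows.

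Finally, consider the usual class of data in the unit ball with margin $\mu\le1/\sqrt2$ about a hyperplane through the origin. After rescaling, it lies in $\mathcal P(\gamma)$ with $\gamma=\mu/\sqrt{1-\mu^2}$. Conversely, our examples without points at $t=3\gamma$ rescale into it. The rates for nonnegative and Gaussian windows therefore hold for this class too, and distance rules learn it uniformly over dimensions exactly when $\mu>1/\sqrt5$. The decoys do not fit in that ball. We have not determined whether general distance rules can improve the exponent on this smaller class.

## Summary

We have found the optimal dimension-free rate of Parzen Windows on the separable class $\mathcal P(\gamma)$. As the margin decreases from $1$ to $1/2$, the rate passes through $m^{-1},m^{-1/2},m^{-1/3},\dots$. At $1/2$ and below, the worst-case error does not tend to zero. A step window attains the best rate available to any distance rule, while the Gaussian window falls short for $1/2<\gamma<1/\sqrt2$. SVMs keep the rate $O(1/m)$ at every fixed positive margin, so these rates measure the cost of ignoring the distances between training points.
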